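\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Xn}{X^{\mathrm{new}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Where a Trained Diffusion Model's Samples Go:\\ Mean-Shift Sliding and Collapse without Memorization}
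\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the output of a trained diffusion model to an accuracy finer than the spacing of its training set. The model is a ReLU random feature network, trained by gradient descent on $n$ points from a smooth $k$-dimensional manifold, with a family of loss weights that includes plain data prediction. The training time sets a bandwidth $\rho$, and a ball of that radius holds about $N=n\rho^k\gg1$ training points. We prove that a generated sample is a fresh sample from the data distribution, transported by a \textbf{mean-shift flow} of the training set for time $\Lambda=\log(\rho^2/\delta)$, where $\delta$ is the early stopping time of the sampler. After rescaling, the flow converges to gradient ascent on an explicit Gaussian field. This produces a transition at $\Lambda\asymp\sqrt N$. Below it the outputs are diverse. Above it they collapse onto about $n/N$ points, and these points are not training points. A trained diffusion model can therefore stop generalizing before it starts memorizing.
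\end{abstract}

\section{Introduction}

Diffusion models \citep{ho,song} are trained on a loss whose exact minimizer returns the training set. Anything else they generate comes from limited capacity or unfinished optimization, so a theory of their generalization has to say what these errors do to the samples. \citet{he} approached this geometrically. In their picture a trajectory \emph{reaches} a low-dimensional set built from the data, \emph{aligns} with it, and \emph{slides} along it. They bound the normal and tangential displacements by the corresponding parts of the training error, and they leave the law of the samples in the tangent directions undetermined.

That law decides whether the outputs are diverse, repeated or copied. We therefore ask:
\begin{center}
\emph{Once a sample has aligned with the data manifold, where does the trained network slide it?}
\end{center}
We answer this for the architecture, optimizer and sampler of \citet{he}, with no hypothesis on the error of the trained network. Let the data lie on a $k$-dimensional manifold, so that neighboring training points are about $\ell=n^{-1/k}$ apart. Our main result is that the output $Y$ satisfies
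\begin{equation}\label{eq:intro}
Y=\Phi_{\log(\rho^2/\delta)}(\Xn)+o_\PP(\ell).
\end{equation}
Here $\Xn$ is a fresh sample, independent of the training set. The flow $\Phi$ climbs the sampling fluctuations of a kernel density estimate, as in mean-shift clustering \citep{fukunaga}. Its bandwidth $\rho$ is a power of the training time, and its kernel is computed from the activation and the loss weight. The formula holds however small $\delta$ is.

The cause is a mismatch of scales. The network resolves time and space equally well, both at scale $\rho$. But the features of the empirical denoiser with spatial size $\rho$ live at times of order $\rho^2\ll\rho$. The network learns these features and cannot switch them off as $t\to0$. The sampler multiplies them by $1/t$, so their effect grows like $\log(1/\delta)$. When it becomes large, nearly all samples are carried to the peaks of the density estimate. Each peak is formed by many training points and typically coincides with none of them.

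Repeated outputs that are absent from the training set were reported by \citet{pham}, who found them near the boundary between memorization and generalization and called them \emph{spurious states}. We are not aware of an earlier derivation of such a phase from the training of a network. Analyses of training separate the time scales of generalization and memorization \citep{bonnaire,latourelle,urfin}. Geometric analyses explain why samples stay near the manifold, given an imposed smoothing or a condition on the score error \citep{farghly,shen,alieva}. Formula \eqref{eq:intro} derives the error from gradient descent and then locates the samples within the manifold. Appendix~\ref{app:related} gives a fuller comparison.

The paper proceeds in three steps. We
\begin{itemize}
\item[(1)] construct the data-dependent flow and compute its kernel (Section~\ref{sec:flow});
\item[(2)] follow the sampler through reaching, aligning and sliding, prove \eqref{eq:intro}, and identify the limit law of the slide (Sections~\ref{sec:reach}--\ref{sec:slide});
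\item[(3)] connect the flow to training and show that it produces collapse without memorization (Section~\ref{sec:training}).
\end{itemize}

\section{Preliminaries}

\head{Data and Sampler.} Put $a_t=e^{-t}$ and $h_t=1-e^{-2t}$. For $y\in\R^d$ and $z\sim\mathcal N(0,I_d)$, let $X_t^y=a_ty+\sqrt{h_t}z$, with density $\phi_t(\cdot|y)$. The training points $x_1,\dots,x_n$ are independent with law $\mu$. For the forward process $\mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t$ started from $\mu$, let $p_t$ be the density of $X_t$ and let $m(t,x)=\E[a_tX_0\mid X_t=x]$. Thus $m$ is the \emph{population} denoiser.

Fix $T\ge1$. Given a learned denoiser $m_A$, the sampler is
\begin{equation}\label{eq:sampler}
\mathrm dY_s=\Big(Y_s+\frac{2(m_A(T-s,Y_s)-Y_s)}{h_{T-s}}\Big)\mathrm ds+\sqrt2\dd B_s,\qquad Y_0\sim\mathcal N(0,I_d),
\end{equation}
and its output is $Y=Y_{T-\delta}$. The \emph{ideal sampler} uses $m$ in place of $m_A$ and runs to $s=T$. Its output law $\mu_T$ is within $O(e^{-T})$ of $\mu$ in total variation.

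\head{Network and Gradient Descent.} Let $\varphi_t\in\R^{d_0}$ be a fixed smooth time embedding, injective and with nonzero derivative on a neighborhood of $[0,T]$. A Fourier embedding whose base period exceeds $T$ is an example. The network is
\[
m_A(t,x)=\frac{A}{\sqrt p}\big(W\iota(t,x)\big)_+,\qquad \iota(t,x)=\Big(\frac x{\sqrt d},\frac{\varphi_t}{\sqrt{d_0}},1\Big),
\]
where $W$ has $p$ independent standard Gaussian rows. Starting from $A=0$, we take $J$ gradient steps of size $\eta$ on
\[
\frac1n\sum_{i=1}^n\int_\delta^Th_t^{\alpha-2}\,\E_z|m_A(t,X_t^{x_i})-a_tx_i|^2\dd t .
\]
This is the loss of \citet{he} with weight $h_t^\alpha$. The case $\alpha=2$ is unweighted prediction of the data. We define the training time, bandwidth, local sample size, spacing and sliding time by
\[
\tau=2\eta J,\qquad \rho=\tau^{-1/(k+2\alpha+1)},\qquad N=n\rho^k,\qquad \ell=n^{-1/k}=\rho N^{-1/k},\qquad \Lambda=\log\frac{\rho^2}\delta .
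\]

\head{Notation.} Limits are taken as $n\to\infty$, with $\mu,T,\varphi,\alpha$ fixed. Constants in $\lesssim$ and $\asymp$ may depend on these. Probabilities include the data, the features and the sampler.

\section{Geometry of the Trained Sampler}

All results are under the following two assumptions.

\begin{assumption}[Data and weight]\label{as:data}
The law $\mu$ has a smooth positive density $\dot\mu$ on a compact smooth $k$-dimensional submanifold $M\subset\R^d$ without boundary. Moreover $\alpha>1$, $k>2\alpha$ and $d-k>2\alpha-2$.
\end{assumption}

\begin{assumption}[Training and sampling]\label{as:regime}
The training time satisfies $N^{1-2/k}/\log n\to\infty$ and $N\le n^{1/3}$. The stopping time satisfies $0<\delta=o(\ell^2)$, and the width satisfies $p\ge n^{12}$. The step size is stable:
\[
2\eta\sup_{y\in M}\int_0^Th_t^{\alpha-2}\,\E|\iota(t,X_t^y)|^2\dd t\le1 .
\]
\end{assumption}

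The training time thus ranges over a polynomially wide window. The condition on $\delta$ says that the leftover noise is smaller than the spacing of the data, which is needed to tell a copy from a new point. We write $T_y$ and $N_y$ for the tangent and normal spaces of $M$, $P_y$ for the orthogonal projector onto $T_y$, and $\Pi$ for the nearest-point projection onto $M$.

\subsection{Data-dependent Flow - Mean Shift at the Training Bandwidth}\label{sec:flow}

Let $\cH$ be the reproducing kernel Hilbert space of $\R^d$-valued functions on $[0,T]\times\R^d$ with scalar kernel
\[
K((t,x),(t',x'))=\E\big[(\mathbf w\cdot\iota(t,x))_+(\mathbf w\cdot\iota(t',x'))_+\big],\qquad \mathbf w\sim\mathcal N(0,I).
\]
For $y\in M$ define
\[
q_y(f,f')=\int_\delta^Th_t^{\alpha-2}\,\E\langle f,f'\rangle(t,X_t^y)\dd t,\qquad
\zeta_y(f)=\int_\delta^Th_t^{\alpha-2}\,\E\big\langle f(t,X_t^y),a_ty-m(t,X_t^y)\big\rangle\dd t .
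\]
Let $Q=\int q_y\,\mu(\mathrm dy)$, and let $U$ be the operator on $\cH$ that represents $Q$. We abbreviate $Q(f,f)$ to $Q(f)$, and likewise for other forms. We identify $\zeta_y$ with an element of $\cH$. By the definition of $m$, $\int\zeta_y\,\mu(\mathrm dy)=0$.

\begin{definition}[Sliding flow]
The \emph{response} to a training point at $y$ and the \emph{sliding field} are
\[
R_y=\rho^k\int_0^\tau e^{-sU}\zeta_y\dd s,\qquad b_n(x)=\frac1N\sum_{i=1}^nP_xR_{x_i}(0,x),\quad x\in M .
\]
We write $(\Phi_\lambda)_{\lambda\ge0}$ for the flow of $b_n$ on $M$.
\end{definition}

The function $R_y$ is deterministic, so $b_n$ has one independent, centered term for each training point. We next describe the shape of these terms. With $\iota_y=\iota(0,y)$, set
\[
K_y(w)=\frac1{6\pi|\iota_y|}\Big(\frac{|w|^2}d-\frac{(y\cdot w)^2}{d^2|\iota_y|^2}\Big)^{3/2},\qquad
V(v)=\int_0^\infty(2t)^{\alpha-2}\frac{e^{-|v|^2/4t}}{(4\pi t)^{(d-k)/2}}\dd t,
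\]
for $w\in\R^d$ and $v\in N_y$. The function $K_y$ is the leading singularity of $K$. Its Fourier transform $\kappa$ on $\R^d\setminus\{0\}$ is smooth, positive and homogeneous of degree $-d-3$. The function $V$ is a multiple of $|v|^{2\alpha-2-(d-k)}$, and measures how much weight the loss puts at normal offset $v$. Finally, let
\[
\hat S(\omega)=\int_0^\infty(2t)^{\alpha-1}e^{-t|\omega|^2}\dd t\ \propto\ |\omega|^{-2\alpha}.
\]

\begin{definition}[Sliding kernel]\label{def:G}
For $\xi\in T_y\setminus\{0\}$, let $\kappa_\xi$ be the Fourier multiplier on $N_y$ with symbol $\kappa(\xi+\cdot)$, and let $S_\xi$ have Fourier transform $\hat S(\xi+\cdot)$. With $V$ acting by multiplication, put
\[
\hat G_y(\xi)=\Big[\int_0^1e^{-\theta\dot\mu(y)\kappa_\xi V}\kappa_\xi S_\xi\dd\theta\Big](0).
\]
We write $\nabla G_y$ for the gradient field on $T_y$ with Fourier transform $i\xi\hat G_y(\xi)$.
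\end{definition}

\begin{proposition}\label{prop:kernel}
The following hold.
\begin{itemize}
\item[(1)] If $y_n\to y$ in $M$ and $w_n\to u\in T_y$, then $R_{y_n}(0,y_n+\rho w_n)/\rho\to\nabla G_y(u)$.
\item[(2)] $|R_y(0,x)|\lesssim\rho$ for $x,y\in M$, and
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\ \sup_{y\in M}\ \rho^{-k}\int_{|x-y|>r\rho}|R_y(0,x)/\rho|^2\,\mu(\mathrm dx)=0 .
\]
\item[(3)] $\nabla G_y\in L^2(T_y)$, $\int_{|\xi|\le\epsilon}|\xi\hat G_y|^2\dd\xi\lesssim\epsilon^{k-2\alpha}$, and $|\hat G_y(\xi)|\asymp|\xi|^{-k-3-2\alpha}$ for large $|\xi|$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:kernel}. Each training point thus contributes the gradient of a bump of width $\rho$. In this sense $\Phi$ is a mean-shift flow, with a kernel that need not be positive.

\subsection{Stages 1 and 2 - Reaching a Fresh Sample and Staying Aligned}\label{sec:reach}

Fix $\gamma\in(2/k,1/\alpha)$ and put $t_1=\max(\delta,\rho^2N^{-\gamma})$, so that $t_1=o(\ell^2)$.

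\begin{theorem}\label{thm:reach}
The sampler \eqref{eq:sampler} can be coupled with a point $\Xn\sim\mu_T$, independent of the training set and the features, so that
\[
|Y_{T-t_1}-\Xn|=o_\PP(\ell),\qquad \sup_{\delta\le t\le t_1}\dist(Y_{T-t},M)=o_\PP(\ell).
\]
\end{theorem}

If it were stopped at noise level $t_1$, the model would therefore generate fresh samples at a resolution finer than its training set.

\subsection{Stage 3 - Sliding along the Mean-Shift Flow}\label{sec:slide}

\begin{theorem}[Position of the generated sample]\label{thm:slide}
In the coupling of Theorem~\ref{thm:reach},
\[
|Y-\Phi_\Lambda(\Xn)|=o_\PP(\ell).
\]
\end{theorem}

No upper bound on $\Lambda$ is required. Given the training set, the generated law is the image of $\mu_T$ under $\Phi_\Lambda$, up to displacements $o(\ell)$ and a vanishing amount of mass.

For the limit law, let $\mathcal W$ be white noise on $T_y$. Define the Gaussian field $\Psi_y$ and its ascent path by
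\[
\nabla\Psi_y=\dot\mu(y)^{1/2}\,\nabla G_y*\mathcal W,\quad \Psi_y(0)=0,\qquad\quad u_y'(\theta)=\nabla\Psi_y(u_y(\theta)),\quad u_y(0)=0 .
\]

\begin{theorem}[Law of the slide]\label{thm:law}
Almost surely $u_y(\theta)$ converges, as $\theta\to\infty$, to a nondegenerate local maximum $u_y(\infty)$ of $\Psi_y$. If $\Lambda/\sqrt N\to L\in[0,\infty]$, then
\[
\Big(\Xn,\ \frac{Y-\Xn}\rho\Big)\ \Longrightarrow\ \big(y,\ u_y(L)\big),\qquad y\sim\mu_T .
\]
\end{theorem}

The sample size, training time and stopping time enter the limit only through $L$. The three theorems are proved in Appendices~\ref{app:field} and~\ref{app:stages}.

\section{From Training Time to Collapse}\label{sec:training}

\subsection{The Trained Denoiser at Zero Noise}

The flow arises because gradient descent adds the responses of the training points to the projection onto $M$.

\begin{theorem}[Outcome of gradient descent]\label{thm:train}
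The excess population loss is $Q(m_A-m)=O_\PP(\rho^{2\alpha}/N)$. For $y\sim\mu$ independent of training and any fixed $r$,
\[
\sup_{|x-y|\le r\rho}\Big|m_A(0,x)-\Pi(x)-\frac1N\sum_{i=1}^nR_{x_i}(0,x)\Big|=o_\PP\big(\ell/\sqrt N\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:train}. The sum has size $\rho/\sqrt N$, so a sample needs sliding time $\sqrt N$ to travel one bandwidth.

\subsection{Collapse without Memorization}

\begin{theorem}\label{thm:collapse}
Below, $\cS_n$ denotes a finite set that may depend on the training set and the features.
\begin{itemize}
\item[(1)] \textnormal{(No copying.)} Whatever the value of $\Lambda$, there is a constant $C$ such that for every $\epsilon>0$,
\[
\limsup_n\ \PP\big(\min_i|Y-x_i|\le\epsilon\ell\big)\le C\epsilon^k .
\]
\item[(2)] \textnormal{(Diversity.)} If $\Lambda=O(\sqrt N)$ and $|\cS_n|=o(n)$, then $\PP(\dist(Y,\cS_n)\le\ell)\to0$.
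\item[(3)] \textnormal{(Collapse.)} Suppose $\Lambda/(\sqrt N\log N)\to\infty$. For every $\epsilon>0$ there are sets $\cS_n$ of zeros of $b_n$, depending only on the training set, with
\[
|\cS_n|\le C_\epsilon\,\frac nN,\qquad \limsup_n\ \PP\big(\dist(Y,\cS_n)>\epsilon\ell\big)\le\epsilon .
\]
The order $n/N$ is exact: if $|\cS_n|=o(n/N)$, then $\PP(\dist(Y,\cS_n)\le\rho)\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. In case (3) the model has far fewer distinguishable outputs than training points, yet by (1) it does not copy them. Networks with independent random features collapse onto the same points.

\head{Explicit Results for Data Prediction.} Take $\alpha=2$, $k\ge5$ and $d\ge k+3$, so that $\rho=\tau^{-1/(k+5)}$. If $\delta=n^{-B}$ with $B>2/k$, then $\Lambda\asymp\log n$. The transition occurs at $N\asymp\log^2n$, that is, at training time
\[
\tau\asymp\big(n/\log^2n\big)^{1+5/k}.
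\]
Training until $N=(\log n)^{7/4}$ leaves about $n/(\log n)^{7/4}$ distinguishable outputs. If $\delta$ is small enough, collapse occurs throughout the window. At $N=n^{1/3}$ it leaves about $n^{2/3}$ outputs.

\begin{remark}
The excess population loss is polynomially small on both sides of the transition. Collapse can be avoided without retraining: by Theorem~\ref{thm:reach}, it is enough to stop the sampler at noise level $t_1$.
\end{remark}

\section{Conclusions and Limitations}

For the model studied here, the slide is a mean-shift flow on the training set. Training chooses its bandwidth and early stopping chooses its duration. Together they decide whether the model produces diverse samples or a small set of spurious ones.

The analysis keeps the dimensions fixed, uses exact expectations in the loss and a continuous-time sampler, and does not optimize the width. The dimension conditions in Assumption~\ref{as:data} exclude the planar examples of \citet{he}. Weights with $\alpha\le1$, including noise prediction, are also excluded. They penalize the error at zero noise more and more heavily as $\delta\to0$, and we expect a different limit. The mechanism relies on a denoiser that is smooth in $t$, so conditioning on $\log t$ may change it. We do not treat bounded $N$, where individual training points become visible, and we report no experiments.

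\begin{thebibliography}{99}\small
\bibitem[Alieva et~al.(2026)]{alieva} A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
\bibitem[Aza\"is and Wschebor(2009)]{azais} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bonnaire et~al.(2025)]{bonnaire} T.~Bonnaire, R.~Urfin, G.~Biroli and M.~M\'ezard. Why diffusion models don't memorize: the role of implicit dynamical regularization in training. arXiv:2505.17638, 2025.
\bibitem[Chen et~al.(2023)]{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem[Chen(2025)]{zchen} Z.~Chen. On the interpolation effect of score smoothing. arXiv:2502.19499, 2025.
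\bibitem[Cho and Saul(2009)]{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Dupont and Scott(1980)]{dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
\bibitem[Farghly et~al.(2025)]{farghly} T.~Farghly, P.~Potaptchik, S.~Howard, G.~Deligiannidis and J.~Pidstrigach. Diffusion models and the manifold hypothesis: log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.
\bibitem[Fukunaga and Hostetler(1975)]{fukunaga} K.~Fukunaga and L.~Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory}, 21, 1975.
\bibitem[George and Macris(2026)]{george} A.~J.~George and N.~Macris. Asymptotic learning curves for diffusion models with random features score and manifold data. arXiv:2603.22962, 2026.
\bibitem[He et~al.(2026)]{he} Y.~He, Y.~Qiu and M.~Tao. Diffusion model's generalization can be characterized by inductive biases toward a data-dependent ridge manifold. arXiv:2602.06021, 2026.
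\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Huang et~al.(2026)]{huang} W.~Huang, A.~Han, M.~Bai, H.~Zhou, Q.~Zhang, T.~Suzuki and K.~Fukumizu. Provably learning diffusion models under the manifold hypothesis: collapse and refine. arXiv:2605.20235, 2026.
\bibitem[Kuwae and Shioya(2003)]{kuwae} K.~Kuwae and T.~Shioya. Convergence of spectral structures. \emph{Comm. Anal. Geom.}, 11, 2003.
\bibitem[Latourelle-Vigeant et~al.(2026)]{latourelle} H.~Latourelle-Vigeant, S.~Chewi, A.-A.~Pooladian, J.~Sous and T.~Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
\bibitem[L\'opez Amado et~al.(2026)]{lopez} C.~L\'opez Amado, M.~Fumero and F.~Locatello. From modes to memories: characterizing the scale-space dynamics of diffusion models. arXiv:2609.39648, 2026.
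\bibitem[Merger and Goldt(2026)]{merger} C.~Merger and S.~Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390, 2026.
\bibitem[Minsker(2017)]{minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.
\bibitem[Pham et~al.(2025)]{pham} B.~Pham, G.~Raya, M.~Negri, M.~Zaki, L.~Ambrogioni and D.~Krotov. Memorization to generalization: emergence of diffusion models from associative memory. arXiv:2505.21777, 2025.
\bibitem[Qiao and Yao(2026)]{qiao} W.~Qiao and Z.~Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.
\bibitem[Shen et~al.(2026)]{shen} Z.~Shen, Y.-P.~Hsieh and N.~He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
\bibitem[Silverman(1984)]{silverman} B.~W.~Silverman. Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.}, 12, 1984.
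\bibitem[Song et~al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Urfin et~al.(2026)]{urfin} R.~Urfin, T.~Bonnaire, G.~Biroli and M.~M\'ezard. First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377, 2026.
\bibitem[van der Vaart(1998)]{vdv} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Yao et~al.(2007)]{yao} Y.~Yao, L.~Rosasco and A.~Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.}, 26, 2007.
\bibitem[Zhou et~al.(2026)]{zhou} X.~Zhou, J.~Zhang and S.~J.~Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\head{Ridges and sliding.} The model, the three stages and the question come from \citet{he}. Their sliding estimate bounds the tangential distance to a nearby training point by the error relative to the empirical denoiser. It does not evaluate that error, so it is consistent with Theorem~\ref{thm:collapse}. Log-density ridges of dimension $k$ approximate $M$ \citep{qiao}. They locate the surface on which sliding takes place, while our results give the positions on it.

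\head{Recovery of the manifold.} \citet{shen} prove coverage for scores from a geometric function class. \citet{alieva} prove support recovery under a relative error bound, and \citet{huang} analyze a two-stage training procedure. (In the last work, ``collapse'' means contraction onto the manifold.) \citet{zchen} and \citet{farghly} study the effect of smoothing the empirical score. Theorem~\ref{thm:collapse} shows that a trained model can recover the manifold, have small population loss and avoid copying, and still lose its diversity.

\head{Training dynamics.} \citet{bonnaire}, \citet{george}, \citet{latourelle} and \citet{urfin} analyze random feature and kernel models in high-dimensional limits. We keep the dimension fixed, train one network across all noise levels, and resolve its samples below the spacing of the data.

\head{Mean shift and spurious states.} It is well known that the exact empirical denoiser at one noise level is a Gaussian mean-shift map; see \citet{lopez} and \citet{merger} for recent uses of this viewpoint. \citet{zhou} study generation as optimization on an exact empirical landscape pooled over noise levels. \citet{pham} explain spurious states through associative memory. In our setting the pooling, the bandwidth, the kernel and the number of spurious states are all consequences of gradient descent.

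\head{Techniques.} We use the spectral-filter description of gradient descent \citep{yao} and the Girsanov analysis of samplers \citep{chen}. The function $G_y$ is an equivalent kernel in the spirit of \citet{silverman}. Appendix~\ref{app:kernel} follows the idea of convergence across varying Hilbert spaces \citep{kuwae}.

\section{Properties of the Network and the Denoiser}\label{app:basic}

Put $s_0=(d+4)/2$, and let $B_r$ be the ball of radius $r$ about the origin. We use $h_t\asymp t$ on $[0,T]$, and $\mu(B(y,r))\asymp r^k$ for $y\in M$ and $r\le1$. Define the energy inner product and the magnification at $y$ by
\[
\langle f,f'\rangle_n=\rho\langle f,f'\rangle_\cH+\rho^{-k-2\alpha}Q(f,f')=\rho\langle(I+\tau U)f,f'\rangle_\cH,\qquad Z_yf(w)=\frac{f(0,y+\rho w)}\rho .
\]

\begin{lemma}\label{lem:rkhs}
\textnormal{(1)} Every $f\in\cH$ is $C^1$, with $|f|\lesssim(1+|x|)\|f\|_\cH$, $|\nabla_{t,x}f|\lesssim\|f\|_\cH$ and
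$|\nabla_xf(t,x)-\nabla_xf(t,x')|\lesssim|x-x'|^{1/2}\|f\|_\cH$.

\textnormal{(2)} For fixed $r$, $\|f\|_{H^{s_0}((0,T)\times B_r)}\lesssim\|f\|_\cH$.

\textnormal{(3)} There is $j$ such that every smooth $f$ supported in $[0,T]\times B_r$, $r\ge1$, satisfies $\|f\|_\cH\lesssim r^j\|f\|_{C^j}$.
\end{lemma}

\begin{proof}
Write $f=\E[c(\mathbf w)(\mathbf w\cdot\iota)_+]$ with $\|c\|_{L^2}=\|f\|_\cH$. Part (1) follows from Cauchy--Schwarz. For the last bound, the signs of $\mathbf w\cdot\iota$ and $\mathbf w\cdot\iota'$ differ with probability proportional to the angle between $\iota$ and $\iota'$, independently of $|\mathbf w|$.

Let $D=d+d_0$. By homogeneity, $\cH$ consists of the functions $|\iota|\,g(\iota/|\iota|)$, with $g$ in the ReLU kernel space of the sphere $\mathbb S^D$, and carries the quotient norm. The spherical harmonic coefficients of the ReLU vanish in odd degrees $j\ge3$ and have size $\asymp(1+j)^{-(D+3)/2}$ otherwise \citep[Appendix D]{bach}. So that space consists of the linear functions plus the even functions in $H^{(D+3)/2}(\mathbb S^D)$. The map $\iota/|\iota|$ embeds the $(t,x)$-domain in the open upper hemisphere with codimension $d_0-1$, and the trace theorem gives (2).

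For (3), extend $f$ from the curve $\varphi$ to a tubular neighborhood of it with a cutoff. Transfer the result to the upper hemisphere and extend it evenly. The derivatives of these changes of variables are polynomial in $r$.
\end{proof}

\begin{lemma}\label{lem:den}
\textnormal{(1)} For some $r_0>0$, $m$ extends smoothly to $[0,T]\times\{\dist(\cdot,M)\le2r_0\}$, with $m(0,\cdot)=\Pi$.

\textnormal{(2)} For $y\in M$, we have $|a_ty-m(t,X_t^y)|\lesssim\sqrt{h_t}(1+|z|)$ and $\phi_t(X_t^y|y)/p_t(X_t^y)\lesssim h_t^{-k/2}+|z|^k$.

\textnormal{(3)} There is $f^*\in\cH$, equal to $m$ where $\dist(x,M)\le r_0$, with $\|f^*\|_\cH\le(\log n)^C$ and $\sup_yq_y(f^*-m)\lesssim e^{-c\log^2n}$.
\end{lemma}

\begin{proof}
(1) With $v=e^{2t}-1$ and $x'=e^tx$, each coordinate of $m/a_t$ is a ratio of integrals $\int g(y)e^{-|x'-y|^2/2v}\mu(\mathrm dy)$ with $g$ smooth. For $x'$ near $M$, the exponent has a unique nondegenerate optimum at $\Pi(x')$. Locally in $x'$, the Morse lemma with parameters gives coordinates $u$ in which $|x'-y|^2=\dist(x',M)^2+|u|^2$.

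Multiply each integral by $v^{-k/2}e^{\dist(x',M)^2/2v}$ and split it with a cutoff. The near part is the heat semigroup at time $v$, applied to a smooth compactly supported function of $u$ and evaluated at $0$. The far part vanishes with all derivatives at $v=0$. Both are smooth up to $v=0$, where the denominator is positive and the ratio is $\Pi(x')$.

(2) The first bound holds because $m(0,y)=y$, $m$ is Lipschitz on $[0,T]\times B(y,r_0)$, and $m$ is bounded. For the second, put $r=(h_t^{-1/2}+|z|)^{-1}$. The points $y'\in M\cap B(y,r)$ with $z\cdot P_y(y'-y)\ge0$ have mass $\gtrsim r^k$. They satisfy $z\cdot(y'-y)\ge-C|z|r^2\ge-C\sqrt{h_t}$ and $|y'-y|^2\le h_t$. Hence $\phi_t(X_t^y|y')\gtrsim\phi_t(X_t^y|y)$ for all of them.

(3) Take smooth cutoffs $\chi_0,\chi_1,\chi_2$ equal to one on $\{\dist(x,M)\le r_0\}$, $\{t\le\log^{-2}n\}$ and $\{|x|\le\log n\}$, and vanishing beyond twice these thresholds. Put $f^*=\chi_2[1-\chi_1(1-\chi_0)]m$.

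Derivatives of $m$ are polynomially bounded in $1/t$ and $|x|$, since they are built from cumulants of bounded variables. Together with (1), this bounds each derivative of $f^*$ by a power of $\log n$, and Lemma~\ref{lem:rkhs}(3) applies. Finally, $f^*-m$ is bounded, it vanishes at $(t,X_t^y)$ unless $|z|\gtrsim\log n$, and $h_t^{\alpha-2}$ is integrable.
\end{proof}

The next lemma converts energy into local regularity. For fixed $r\ge1$ put
\[
\|f\|_{y,r}=\|Z_yf\|_{C^{1,1/2}(B_r)}+\sup_{[0,\rho^2]\times B(y,r\rho)}\rho\,|\partial_tf| .
\]

\begin{lemma}\label{lem:local}
For $f\in\cH$,
\begin{equation}\label{eq:avg}
\int\|f\|_{y,r}^2\,\mu(\mathrm dy)\le C_r\,\rho^k\|f\|_n^2 .
\end{equation}
Moreover, for all $y\in M$, $w\in\R^d$ and $t\in[0,T]$,
\begin{equation}\label{eq:point}
\begin{gathered}
\|f\|_{y,r}\le C_r\|f\|_n,\qquad |Z_yf(w)|\lesssim(1+|w|)^{3/2}\|f\|_n,\\
|f(t,y+\rho w)/\rho-Z_yf(w)|\lesssim t\rho^{-3/2}\|f\|_n .
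\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $F(\theta,w)=f(\rho\theta,y+\rho w)/\rho$ on $\Omega=(0,1)\times B_r$. Let $e_y$ be its top-order $H^{s_0}$ seminorm, in the Slobodeckij form if $s_0$ is not an integer. By scaling, $e_y^2$ is $\rho$ times the squared seminorm of $f$ on $(0,\rho)\times B(y,r\rho)$. A given point lies in this set only for a set of $y$ of mass $O(\rho^k)$. So Lemma~\ref{lem:rkhs}(2) gives
\[
\int e_y^2\,\mu(\mathrm dy)\lesssim\rho^{k+1}\|f\|_\cH^2 .
\]
The Bramble--Hilbert lemma \citep{dupont} provides a polynomial $P$ of degree below $\lceil s_0\rceil$ with $\|F-P\|_{H^{s_0}(\Omega)}\lesssim e_y$. Since $s_0-(d+1)/2=3/2$, also $\|F-P\|_{C^{1,1/2}(\Omega)}\lesssim e_y$.

On $[\rho^2/2,\rho^2]\times B(y,r\rho)$ we have $\phi_t(\cdot|y)\gtrsim\rho^{-d}$, and $\delta\le\rho^2/2$ for large $n$. So the polynomial $\tilde P(t',w)=P(\rho t',w)$ satisfies
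\[
\|\tilde P\|^2_{L^2([1/2,1]\times B_r)}\lesssim e_y^2+\rho^{-2\alpha}q_y(f).
\]
All norms on polynomials of bounded degree are equivalent. Also $Z_yf=(F-P)(0,\cdot)+\tilde P(0,\cdot)$ and $\rho\,\partial_tf=\rho\,\partial_\theta(F-P)+\partial_{t'}\tilde P$. Hence $\|f\|_{y,r}^2\lesssim e_y^2+\rho^{-2\alpha}q_y(f)$, and integration gives \eqref{eq:avg}.

Apply \eqref{eq:avg} with radius $r+1$ and restrict the integral to $B(y,\rho)$. This gives the first bound in \eqref{eq:point}. The other two follow from it, Lemma~\ref{lem:rkhs}(1) and $\sqrt\rho\,\|f\|_\cH\le\|f\|_n$.
\end{proof}

\section{Analysis of Gradient Descent}\label{app:train}

\begin{lemma}[One training point]\label{lem:one}
Uniformly in $y\in M$, $q_y(f)\lesssim\rho^{2\alpha}\|f\|_n^2$ and $|\zeta_y(f)|\lesssim\rho^{2\alpha}\|f\|_n$. For $r\ge1$, the times $t\ge r\rho^2$ contribute at most $Cr^{-(k-2\alpha)/4}\rho^{2\alpha}\|f\|_n$ to $|\zeta_y(f)|$.
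\end{lemma}

\begin{proof}
For $t\le\rho^2$, \eqref{eq:point} gives $|f(t,X_t^y)|\lesssim\rho(1+|z|)^{3/2}\|f\|_n$. Since $\int_0^{\rho^2}h_t^{\alpha-2}\dd t\asymp\rho^{2\alpha-2}$, Lemma~\ref{lem:den}(2) shows that these times satisfy both bounds.

For $t\ge\rho^2$ and $|z|\le1/\rho$, the same lemma gives $\phi_t/p_t\lesssim\rho^{-k}$. So this part of $q_y(f)$ is $\lesssim\rho^{-k}Q(f)\le\rho^{2\alpha}\|f\|_n^2$. The part with $|z|>1/\rho$ is $\lesssim e^{-c/\rho^2}\|f\|_\cH^2$.

By Cauchy--Schwarz, the square of the contribution of $t\ge r\rho^2$ to $\zeta_y(f)$ is at most
\[
Q(f)\int_{r\rho^2}^Th_t^{\alpha-2}\,\E\Big[\frac{\phi_t}{p_t}\,|a_ty-m|^2\Big]\dd t
\lesssim\rho^{k+2\alpha}\|f\|_n^2\int_{r\rho^2}^\infty t^{\alpha-1-k/2}\dd t\asymp r^{\alpha-k/2}\rho^{4\alpha}\|f\|_n^2 .\qedhere
\]
\end{proof}

In the inner product $\langle\cdot,\cdot\rangle_n$, let $g_y$ represent $\rho^{-2\alpha}\zeta_y$, and let $B=\tau U(I+\tau U)^{-1}$ represent $\rho^{-k-2\alpha}Q$. Put
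\[
\psi(b)=\frac{1-e^{-b/(1-b)}}b,
\]
a smooth function on $[0,1]$. If $b=x/(1+x)$, then $\psi(b)=(1+x)(1-e^{-x})/x$. Since $\zeta_y=\rho^{1+2\alpha}(I+\tau U)g_y$, we get
\begin{equation}\label{eq:R}
R_y=\psi(B)g_y,\qquad \|R_y\|_n\lesssim\|g_y\|_n\lesssim1,\qquad \int g_y\,\mu(\mathrm dy)=0 .
\end{equation}
Let $f_J$ be the result of gradient descent with the kernel $K$, that is, at infinite width. Put
\[
e=f_J-f^*,\qquad e^0=\frac1N\sum_iR_{x_i},\qquad \mathcal E=\sqrt n/N=(\rho^{k}N)^{-1/2}.
\]

\begin{lemma}[Linearization]\label{lem:lin}
$\|e^0\|_n=O_\PP(\mathcal E)$ and $\|e-e^0\|_n=o_\PP(N^{-1/k}\mathcal E)$.
\end{lemma}

\begin{proof}
Let $\bar g=N^{-1}\sum_ig_{x_i}$. By \eqref{eq:R} and independence, $\E\|\bar g\|_n^2\lesssim\mathcal E^2$. This proves the first claim, as $e^0=\psi(B)\bar g$.

Let $\hat Q=n^{-1}\sum_iq_{x_i}$. Let $\hat U$ represent $\hat Q$ in $\cH$, and let $\hat B$ represent $\rho^{-k-2\alpha}\hat Q$ in the energy inner product. We use the operator Bernstein inequality \citep{minsker} in the following form. Suppose $n$ independent, identically distributed operators lie between $0$ and $L_0I$, and their mean has norm at most one and trace at most $D_0$. If $L_0\log(2+D_0)\le n$, their average differs from the mean by $O_\PP(\sqrt{L_0\log(2+D_0)/n})$ in norm. Here $L_0\lesssim\rho^{-k}$ by Lemma~\ref{lem:one}, and $D_0\le\tau\operatorname{tr}U\lesssim\tau$. So
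\[
\|\hat B-B\|=O_\PP\big(\sqrt{\log n/N}\big)=o_\PP(N^{-1/k}).
\]
Put $\hat I=I+\hat B-B=(I+\tau U)^{-1}(I+\tau\hat U)$. We may assume $\|\hat B-B\|\le1/2$. Then the norm defined by $\rho\langle(I+\tau\hat U)f,f\rangle_\cH$ is uniformly equivalent to $\|\cdot\|_n$, and functions of $\hat U$ are self-adjoint for it.

By the step size condition, the spectrum of $\tau\hat U$ lies in $[0,J]$. Solving the linear recursion for gradient descent gives
\[
e=-\Big(I-\frac{\tau\hat U}J\Big)^Jf^*+\tau\,\sigma_J(\tau\hat U)\Big[\frac1n\sum_i\zeta_{x_i}+\hat Q(\cdot,m-f^*)\Big],\qquad \sigma_J(x)=\frac{1-(1-x/J)^J}x .
\]
Since $(1+x)e^{-2x}\le1$, the first term has energy norm $\lesssim\sqrt\rho\,\|f^*\|_\cH\to0$. Since $(1+x)\sigma_J(x)\le2$, Cauchy--Schwarz and Lemma~\ref{lem:den}(3) show that the term containing $m-f^*$ also tends to zero. Both are negligible, because $N^{-1/k}\mathcal E\ge n^{1/18}$.

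On $[0,J]$ we have $|(1-x/J)^J-e^{-x}|\le x^2e^{-x}/J$. So, up to an error $O(\|\bar g\|_n/J)$, the remaining term is
\[
\psi(\hat I^{-1}\hat B)\hat I^{-1}\bar g=\hat I^{-1/2}\,\psi\big(\hat I^{-1/2}\hat B\hat I^{-1/2}\big)\,\hat I^{-1/2}\bar g .
\]
The function $\psi$ is Lipschitz on self-adjoint operators. To see this, extend it to $C_c^\infty(\R)$, use Fourier inversion, and apply $\|e^{isX}-e^{isX'}\|\le|s|\,\|X-X'\|$. So the last display differs from $\psi(B)\bar g$ by $O(\|\hat B-B\|\,\|\bar g\|_n)$. Finally, $1/J\lesssim1/\tau=o(N^{-1/k})$.
\end{proof}

\begin{lemma}[Finite width]\label{lem:width}
With probability tending to one, $|m_A-f_J|(t,x)\le(1+|x|)/n$ for all $t,x$.
\end{lemma}

\begin{proof}
Let $K_p$ be the kernel of the $p$ sampled features, and put $\Delta=\sup|K_p-K|/(|\iota||\iota'|)$. The products $(\mathbf w\cdot\iota)_+(\mathbf w\cdot\iota')_+$, indexed by unit vectors, form a Lipschitz parametric class. So $\Delta=O_\PP(p^{-1/2})$ \citep[Example 19.7]{vdv}.

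Work in $L^2$ of the measure $h_t^{\alpha-2}n^{-1}\sum_i\phi_t(x|x_i)\dd x\dd t$ on $[\delta,T]\times\R^d$, which has bounded mass and second moment. Let $\hat m$ be the empirical denoiser, which is bounded. Viewing the kernels as integral operators, we have pointwise
\[
f_J=2\eta\sum_{j<J}K(I-2\eta K)^j\hat m,
\]
and the same formula with $K_p$ gives $m_A$. If $\Delta\le1/2$, the step size condition makes $I-2\eta K$ and $I-2\eta K_p$ contractions. Their powers up to order $J$ then differ by $O(\tau\Delta)$. Hence $|m_A-f_J|\lesssim(1+|x|)\tau^2\Delta$. Now use $\tau\le n^{7/3}$ and $p\ge n^{12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
By Lemma~\ref{lem:lin}, $Q(e)\le\rho^{k+2\alpha}\|e\|_n^2=O_\PP(\rho^{2\alpha}/N)$. The contributions of $f^*-m$ and $m_A-f_J$ are smaller, as $\rho^{2\alpha}/N\ge1/n$. For $y\sim\mu$ independent of training, \eqref{eq:avg} and Markov's inequality give
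\begin{equation}\label{eq:typical}
\|e^0\|_{y,r}=O_\PP(N^{-1/2}),\qquad \|e-e^0\|_{y,r}=o_\PP(N^{-1/2-1/k}).
\end{equation}
Since $f^*(0,\cdot)=\Pi$ near $M$ and $1/n=o(\ell/\sqrt N)$, the second claim follows.
\end{proof}

\section{Derivation of the Sliding Kernel}\label{app:kernel}

Fix a sequence $y_n\to y$ in $M$ and write $Z=Z_{y_n}$. Decompose $w=u+v$ with $u\in T_y$ and $v\in N_y$.

\head{The limit space.} Put $Q_*(F,F')=\dot\mu(y)\int\langle F,F'\rangle V(v)\dd w$. Let $\cH_*$ be the Hilbert space of $\R^d$-valued $F$ such that $Q_*(F)<\infty$, the distribution $\hat F$ is a function on $\R^d\setminus\{0\}$, and
\[
\|F\|_*^2=(2\pi)^{-d}\int|\hat F|^2\kappa^{-1}\dd\omega+Q_*(F)<\infty .
\]
Let $\cD$ be the set of $F$ with $\hat F\in C_c^\infty(\R^d\setminus\{0\})$. We claim that $\cD$ is dense in $\cH_*$.

Since $V$ depends only on $v$, cutting off the tangential frequencies near $\xi=0$ approximates $F$ in both parts of the norm. The result lies in $H^{(d+3)/2}(\R^d)$, where $\cD$ is dense. The norm of that space dominates $\|\cdot\|_*$, because $V\in L^1+L^\infty$ and the space embeds in $L^\infty_vL^2_u$. This proves the claim.

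\head{The rescaled loss.} We have $\rho^{-k-2\alpha}Q(f)=\int|f(\rho^2t',y_n+\rho w)/\rho|^2\dd\nu_n$, where
\[
\int g\dd\nu_n=\rho^{2-k-2\alpha}\int_\delta^Th_t^{\alpha-2}\,\E\,g\Big(\frac t{\rho^2},\frac{X_t-y_n}\rho\Big)\dd t .
\]
Recall that $\delta/\rho^2\to0$ and $\alpha>1$. For $g\in C_c([0,\infty)\times\R^d)$, dominated convergence gives
\begin{equation}\label{eq:vague}
\int g\dd\nu_n\to\dot\mu(y)\int_0^\infty(2t')^{\alpha-2}\int_{T_y}\E\,g(t',u+\sqrt{2t'}z)\dd u\dd t' .
\end{equation}
The $w$-marginal of the limit is $\dot\mu(y)V(v)\dd w$. The bound $\mu(B(x,r))\lesssim r^k$ gives $\PP(X_t\in B(x,r))\lesssim r^k$ and $p_t\lesssim h_t^{-(d-k)/2}$. Therefore
\begin{equation}\label{eq:mass}
\nu_n(\mathrm dt'\times B_r)\lesssim t'^{\alpha-2}\min\big(r^k,\ r^dt'^{-(d-k)/2}\big)\dd t' .
\end{equation}
This is integrable over $t'>0$ because $d-k>2\alpha-2$.

\head{Two notions of convergence.} Let $f_n\in\cH$ satisfy $\sup_n\|f_n\|_n<\infty$. Write $f_n\rightharpoonup F$ if $Zf_n\to F$ locally uniformly. By \eqref{eq:point}, every bounded sequence has such a subsequence, and then $f_n(\rho^2t',y_n+\rho w)/\rho\to F(w)$ locally uniformly in $(t',w)$. Write $f_n\to F$ if $\langle f_n,f_n'\rangle_n\to\langle F,F'\rangle_*$ whenever $f_n'\rightharpoonup F'$ along a subsequence.

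\begin{lemma}\label{lem:lift}
Every limit under $\rightharpoonup$ lies in $\cH_*$. For $F\in\cD$ there are $\cJ_nF\in\cH$ with $\cJ_nF\rightharpoonup F$ and $\cJ_nF\to F$. If $f_n'\rightharpoonup F'$, then $\rho^{-k-2\alpha}Q(\cJ_nF,f_n')\to Q_*(F,F')$. For every $j$, and with $x=y_n+\rho w$,
\begin{equation}\label{eq:decay}
|\cJ_nF(t,x)|/\rho\le C_{F,j}\big[(1+|w|)^{-j}+\rho^j(1+|x|)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat\sigma=\hat F/\kappa$. Then $\sigma$ is a Schwartz function, all its moments vanish, and $K_y*\sigma=F$. Set
\[
\cJ_nF(t,x)=\rho^{-2}\int K\big((t,x),(0,y_n+\rho w')\big)\,\sigma(w')\dd w' .
\]
The reproducing property gives
\begin{equation}\label{eq:repro}
\rho\langle\cJ_nF,f\rangle_\cH=\int\langle Zf,\sigma\rangle\dd w .
\end{equation}
If $\vartheta$ is the angle between $\iota$ and $\iota'$, then \citep{cho}
\[
K=\tfrac12\,\iota\cdot\iota'+K^1,\qquad K^1=\frac{|\iota||\iota'|}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta)=\frac{|\iota||\iota'|}{6\pi}\vartheta^3\big(1+O(\vartheta^2)\big).
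\]
The term $\iota\cdot\iota'/2$ is affine in $w'$ and integrates to zero. At $t=0$, $\rho^{-3}K^1\to K_y(w-w')$, with a polynomial bound in $w$ and $w'$. So $Z\cJ_nF\to F$ pointwise.

We next prove \eqref{eq:decay}. For $x'$ in a bounded set, $\vartheta$ stays away from $\pi$, $\vartheta^2$ is smooth, and $\vartheta\asymp\min(1,t+|x-x'|)$. Hence $|\nabla_{x'}^iK^1|\lesssim(1+|x|)\vartheta^{3-i}$. Put $D=\min(1+|w|+t/\rho,\ 1/\rho)$. For all $w'$,
\[
\rho^{-3}|K^1|\lesssim(1+|x|)(D+|w'|)^4,
\]
which settles the case $D\le4$. If $D>4$ and $|w'|\le D/4$, the $i$-th derivative of $\rho^{-3}K^1$ in $w'$ is $O((1+|x|)D^{3-i})$. Subtract its Taylor polynomial of degree $j+2$ at $w'=0$, which integrates to zero against $\sigma$. Use the remainder bound for $|w'|\le D/4$ and the decay of $\sigma$ elsewhere. This gives $|\cJ_nF|/\rho\lesssim(1+|x|)D^{-j}$, and hence \eqref{eq:decay}.

By \eqref{eq:mass}, \eqref{eq:decay} and \eqref{eq:repro}, $\|\cJ_nF\|_n$ is bounded, so $\cJ_nF\rightharpoonup F$. Moreover, the integral of $|\cJ_nF/\rho|^2$ against $\nu_n$ outside a large compact set is small, uniformly for large $n$. (The last term of \eqref{eq:decay} contributes $O(\rho^{2j+2-k-2\alpha})$.) With \eqref{eq:vague} and Cauchy--Schwarz, this proves the claim about $Q$.

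Now let $f_n'\rightharpoonup F'$. By \eqref{eq:vague} and Fatou's lemma, $Q_*(F')<\infty$. By \eqref{eq:repro} and \eqref{eq:point},
\[
\rho\langle\cJ_nF,f_n'\rangle_\cH\to\int\langle F',\sigma\rangle,\qquad \rho\|\cJ_nF\|_\cH^2\to(2\pi)^{-d}\int\kappa|\hat\sigma|^2 .
\]
So $|\int\langle F',\sigma\rangle|^2\lesssim\int\kappa|\hat\sigma|^2$ for all $\sigma\in\cD$, which shows $F'\in\cH_*$. Adding the two parts of the inner product gives $\cJ_nF\to F$.
\end{proof}

Let $B_*$ represent $Q_*$ in $\cH_*$. Define
\[
\zeta_*(F)=-\int_0^\infty(2t)^{\alpha-2}\,\E\big\langle F(\sqrt{2t}z),\sqrt{2t}P_yz\big\rangle\dd t .
\]
By Lemma~\ref{lem:lift} and density, the bounds \eqref{eq:point} and \eqref{eq:avg} pass to the limit. So every $F\in\cH_*$ has a continuous version with
\begin{equation}\label{eq:trace}
|F(w)|\lesssim(1+|w|)^{3/2}\|F\|_*,\qquad \|F|_{T_y}\|_{L^2}\lesssim\|F\|_* .
\end{equation}
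Suppose $F$ has tangential frequencies in a set $\Xi$. By Plancherel in $u$ and Cauchy--Schwarz, the squared contribution of $t\ge r$ to $\zeta_*(F)$ is at most
\begin{equation}\label{eq:flat}
C\,Q_*(F)\int_\Xi\int_r^\infty t^\alpha|\xi|^2e^{-2t|\xi|^2}\dd t\dd\xi .
\end{equation}
For $\Xi=T_y$ the double integral is $O(r^{\alpha-k/2})$. Hence $\zeta_*$ is a bounded functional. Let $g_*$ represent it, and put $F_y=\psi(B_*)g_*$.

\begin{lemma}\label{lem:conv}
$R_{y_n}\to F_y$ and $R_{y_n}\rightharpoonup F_y$.
\end{lemma}

\begin{proof}
Suppose $f_n\to F$. Pairing with $\cJ_nF'$ for $F'\in\cD$ shows that every subsequential limit of $f_n$ under $\rightharpoonup$ equals $F$. So $f_n\rightharpoonup F$, and therefore
\begin{equation}\label{eq:approx}
\|f_n-\cJ_nF'\|_n\to\|F-F'\|_*\qquad(F'\in\cD).
\end{equation}
By density and Lemma~\ref{lem:lift}, $\rho^{-k-2\alpha}Q(f_n,f_n')\to Q_*(F,F')$ whenever $f_n'\rightharpoonup F'$. This says that $Bf_n\to B_*F$. Iterating, and approximating $\psi$ uniformly by polynomials, we get $\psi(B)f_n\to\psi(B_*)F$.

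By \eqref{eq:R}, it remains to show $g_{y_n}\to g_*$. That is, we need $\rho^{-2\alpha}\zeta_{y_n}(f_n')\to\zeta_*(F')$ whenever $f_n'\rightharpoonup F'$. Since $\nabla\Pi(y)=P_y$, Lemma~\ref{lem:den}(1) gives
\[
\big(a_ty_n-m(t,X_t^{y_n})\big)/\rho\to-\sqrt{2t'}P_yz\qquad\text{for }t=\rho^2t' .
\]
On $t'\le r$, dominated convergence applies by Lemma~\ref{lem:den}(2) and \eqref{eq:point}. The times $t'>r$ contribute $O(r^{-(k-2\alpha)/4})$ on both sides, by Lemma~\ref{lem:one} and \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Restriction to tangential frequencies $|\xi|>\epsilon$ is an orthogonal projection $P^\epsilon$ on $\cH_*$ that commutes with $B_*$. On its range, the first term of $\|\cdot\|_*^2$ defines an equivalent norm. In that norm $Q_*$ is represented by the bounded operator $U_*=\dot\mu(y)\kappa V$, where $\kappa$ acts as a Fourier multiplier. The functional $\zeta_*$ is represented by $\kappa\nabla_uS$, because the density $\phi$ of $\sqrt{2t}z$ satisfies $-u\phi=2t\nabla_u\phi$. The algebra that led to \eqref{eq:R} now gives
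\[
P^\epsilon F_y=\int_0^1e^{-\theta U_*}P^\epsilon\kappa\nabla_uS\dd\theta .
\]
The operator $U_*$ acts on each coordinate and each tangential frequency separately. So the restriction of $P^\epsilon F_y$ to $T_y$ has Fourier transform $i\xi\hat G_y(\xi)\mathbf 1_{|\xi|>\epsilon}$.

Taking $r=0$ and $\Xi=\{|\xi|\le\epsilon\}$ in \eqref{eq:flat} gives
\[
\|(I-P^\epsilon)F_y\|_*^2\lesssim\|(I-P^\epsilon)g_*\|_*^2\lesssim\int_{|\xi|\le\epsilon}|\xi|^{-2\alpha}\dd\xi\asymp\epsilon^{k-2\alpha}.
\]
By \eqref{eq:trace}, $F_y|_{T_y}=\nabla G_y$, and the first two claims of (3) hold. Lemma~\ref{lem:conv} gives (1).

For the last claim of (3), fix $\xi$ and use the squared norm $\int|\hat g|^2/\kappa(\xi+\cdot)$ for functions $g$ on $N_y$. By homogeneity, the operator $\kappa_\xi V$ has norm $O(|\xi|^{-k-2\alpha-1})$. Evaluation at $0$ has norm $\asymp|\xi|^{-(k+3)/2}$, and $\kappa_\xi S_\xi$ has norm $\asymp|\xi|^{-(k+3)/2-2\alpha}$. Since $\kappa\hat S>0$, also $\kappa_\xi S_\xi(0)\asymp|\xi|^{-k-3-2\alpha}$. Thus $\hat G_y(\xi)=\kappa_\xi S_\xi(0)(1+o(1))$ as $|\xi|\to\infty$.

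The first claim of (2) follows from \eqref{eq:point} and \eqref{eq:R}. For the second, compactness reduces us to sequences $y_n\to y$ and $r_n\to\infty$. By \eqref{eq:avg}, $\rho^{-k}\int|f(0,x)/\rho|^2\mu(\mathrm dx)\lesssim\|f\|_n^2$. So \eqref{eq:approx} lets us replace $R_{y_n}$ by $\cJ_nF'$ with an arbitrarily small error. For $\cJ_nF'$ the claim follows from \eqref{eq:decay}.
\end{proof}

\section{The Gaussian Limit and Its Flow}\label{app:field}

Let $y\sim\mu_T$ be independent of training. The density of $\mu_T$ with respect to $\mu$ is the average of $\phi_T(x|y)/p_T(x)$ over $x\sim\mathcal N(0,I_d)$. It is bounded by Lemma~\ref{lem:den}(2), so \eqref{eq:typical} also holds for this $y$.

Identify $T_y$ with $\R^k$ by a measurable orthonormal frame. Let $y_u$ be the point of $M$ near $y$ with $P_y(y_u-y)=\rho u$, and put
\[
\beta_n(u)=\frac{\sqrt N}\rho\,P_y\,b_n(y_u).
\]
This is defined for $|u|\le c/\rho$, and we extend it by a cutoff. In this chart, $\Phi_\lambda(y)$ is the trajectory of $\beta_n$ from $0$ at time $\lambda/\sqrt N$.

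\begin{lemma}\label{lem:clt}
$(y,\beta_n)\Rightarrow(y,\nabla\Psi_y)$ in $M\times C^1_{\mathrm{loc}}(\R^k;\R^k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:typical}, $\beta_n$ is bounded in probability in $C^{1,1/2}(B_r)$ for every $r$. This gives tightness. For a continuous compactly supported test field $\chi$,
\[
\int\langle\chi,\beta_n\rangle\dd u=\frac1{\sqrt N}\sum_iH_y(x_i),\qquad H_y(x')=\frac1\rho\int\big\langle\chi(u),P_{y_u}R_{x'}(0,y_u)\big\rangle\dd u .
\]
Given $y$, the terms $H_y(x_i)$ are independent, centered and uniformly bounded. By Lindeberg's theorem, it suffices to find the limit in probability of the variance $\rho^{-k}\int H_y^2\dd\mu$.

By Proposition~\ref{prop:kernel}(1), $H_y(y_{u'})\to\int\langle\chi(u),\nabla G_y(u-u')\rangle\dd u$. Bounded convergence then handles the region $|x'-y|\le r\rho$. For large $r$, Cauchy--Schwarz and Fubini bound the average over $y$ of the remaining part by
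\[
C\int\mu(\mathrm dx')\ \rho^{-k}\int_{|x-x'|>r\rho/2}|R_{x'}(0,x)/\rho|^2\,\mu(\mathrm dx).
\]
This is small by Proposition~\ref{prop:kernel}(2). So the variance tends to
$\dot\mu(y)\int(\int\langle\chi(u),\nabla G_y(u-u')\rangle\dd u)^2\dd u'$, which is the variance of $\int\langle\chi,\nabla\Psi_y\rangle$.
\end{proof}

\begin{lemma}\label{lem:peak}
For each $y$, almost surely $u_y(\theta)$ converges to a nondegenerate local maximum of $\Psi_y$.
\end{lemma}

\begin{proof}
We omit $y$. The field $\nabla\Psi$ is stationary and Gaussian, with spectral density proportional to $\xi\xi^{\mathsf T}|\hat G|^2$. By Proposition~\ref{prop:kernel}(3) it has $C^2$ paths. Its values at distinct points are jointly nondegenerate, since $\sum_j(c_j\cdot\xi)e^{i\xi\cdot u_j}$ cannot vanish for all large $\xi$ unless every $c_j$ is zero.

The main point is that the trajectory is bounded. Proposition~\ref{prop:kernel}(3) gives
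\[
\operatorname{Var}\Psi(u)\lesssim\int\min(1,|u||\xi|)^2|\hat G|^2\dd\xi\lesssim|u|^2\epsilon^{k-2\alpha}+\epsilon^{-2}.
\]
Taking $\epsilon=|u|^{-1/2}$ yields $\operatorname{Var}\Psi(u)\lesssim(1+|u|)^{2-4c}$ for some $c\in(0,1/4]$. By Gaussian concentration and a union bound over unit cubes, with probability tending to one as $r\to\infty$,
\begin{equation}\label{eq:growth}
\sup_{B_{r+2}}|\Psi|\le r^{1-c},\qquad \sup_{B_{r+2}}|\nabla^2\Psi|\le\log r .
\end{equation}

Now put $\epsilon=r^{-c/4}$ and fix an integer $j>4k/c$. Call an arc in $B_r$ \emph{flat} if it has diameter one and $|\nabla\Psi|\le\epsilon$ on it. For some coordinate $l$, a flat arc meets $j$ consecutive hyperplanes of the family $\{u_l\in(j\sqrt k)^{-1}\mathbb Z\}$. Round the $j$ intersection points to grids of mesh $\epsilon/\log r$ within these hyperplanes. On \eqref{eq:growth}, we have $|\nabla\Psi|\le C\epsilon$ at all the rounded points.

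There are $O(r^k(\log r/\epsilon)^{(k-1)j})$ possible tuples. Within a tuple, the mutual distances are bounded above and below. By nondegeneracy and compactness, each tuple therefore has probability $O(\epsilon^{kj})$. The total is $O(r^k\epsilon^j(\log r)^{kj})\to0$.

So, with probability tending to one, \eqref{eq:growth} holds and no arc is flat. Suppose the trajectory then reaches $\partial B_r$. It contains at least $r/4-1$ arcs of diameter one, at mutual distances at least one. Each has a point where $|\nabla\Psi|>\epsilon$. The gradient stays above $\epsilon/2$ for the next $\epsilon/(2\log r)$ of arc length. So $\Psi$ increases in total by $\gtrsim r\epsilon^2/\log r=r^{1-c/2}/\log r$, which contradicts \eqref{eq:growth} for large $r$. Hence the trajectory is almost surely bounded.

A random field from $\R^k$ to $\R^k$ with $C^2$ paths and bounded one-point densities almost surely has no degenerate zero \citep[Proposition 6.5]{azais}. So $\Psi$ is a Morse function, and every bounded trajectory converges to a critical point. The stable manifolds of the countably many critical points that are not local maxima have Lebesgue measure zero. By stationarity of $\nabla\Psi$ and Fubini's theorem, the origin almost surely lies on none of them.
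\end{proof}

To allow arbitrarily small $\delta$, we need stability for all times. Call a $C^1$ field $\beta$ on $\R^k$ \emph{$r$-stable} if its trajectory $\bar u$ from $0$ stays in $B_r$ and the following hold.
\begin{itemize}
\item[(i)] There is a zero $u^*$ of $\beta$, with no other zero within distance $1/r$, such that $|\bar u(\theta)-u^*|\le re^{-\theta/r}$.
\item[(ii)] Suppose a continuous path satisfies $u(\theta)=E_1(\theta)+\int_0^\theta(\beta(u)+E_2)$ on $[0,\theta_1]$, with $|E_1|,|E_2|\le\epsilon\le1/r$. Then $|u-\bar u|\le r\epsilon$ on $[0,\theta_1]$.
\end{itemize}
The property becomes weaker as $r$ increases.

\begin{lemma}\label{lem:stable}
Almost surely $\nabla\Psi_y$ is $r$-stable for some $r$. Moreover,
$\lim_{r\to\infty}\liminf_n\PP(\beta_n\text{ is $r$-stable})=1$.
\end{lemma}

\begin{proof}
Take a realization as in Lemma~\ref{lem:peak}. Choose a ball around its limit point on which $\nabla^2\Psi_y\preceq-2cI$, and a time $\theta_0$ after which the trajectory lies in the concentric ball of one quarter the radius.

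Let $\beta$ be close enough to $\nabla\Psi_y$ in $C^1_{\mathrm{loc}}$. It has exactly one zero in the ball, near the center, and $\langle\beta(u)-\beta(u'),u-u'\rangle\le-c|u-u'|^2$ there. Its trajectory is close to $u_y$ up to time $\theta_0$. This gives (i).

For a path as in (ii), $\tilde u=u-E_1$ solves $\tilde u'=\beta(\tilde u)+O(\epsilon)$ while it stays in a fixed bounded set. Gronwall's inequality gives $|\tilde u-\bar u|=O(\epsilon)$ up to time $\theta_0$. Afterwards, $|\tilde u-\bar u|'\le-c|\tilde u-\bar u|+O(\epsilon)$ as long as $\tilde u$ is in the ball. For small $\epsilon$ it therefore never leaves, and (ii) holds.

All constants are uniform over a neighborhood of $\nabla\Psi_y$. So this field lies in the interior of the set of $r$-stable fields for some $r$. The second claim follows from Lemma~\ref{lem:clt} and the portmanteau theorem.
\end{proof}

\section{Analysis of the Three Stages}\label{app:stages}

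\begin{proof}[Proof of Theorems~\ref{thm:reach} and~\ref{thm:slide}]
\emph{Reaching.} Condition on training. Let $D(x)$ be the relative entropy of the ideal path law with respect to the learned path law on $[0,T-t_1]$, when both start at $x$. Both drifts are globally Lipschitz on this interval. Started from $p_T$, the ideal sampler is the time reversal of the forward process. So Girsanov's theorem and Theorem~\ref{thm:train} give
\[
\int D(x)p_T(x)\dd x\le\int_{t_1}^T\frac{\E|m_A-m|^2(t,X_t)}{h_t^2}\dd t\lesssim t_1^{-\alpha}Q(m_A-m)=O_\PP(N^{\gamma\alpha-1})=o_\PP(1).
\]
Since $M$ is bounded and $h_T>1/2$, the ratio of the standard Gaussian density to $p_T$ lies in $L^2(p_T)$. By Pinsker's inequality and Cauchy--Schwarz, the two path laws started from $\mathcal N(0,I_d)$ are at total variation distance $o_\PP(1)$.

Couple them maximally up to time $T-t_1$ and continue them independently. Let $y=\Xn$ be the endpoint of the ideal path. Its conditional law is $\mu_T$, so it is independent of training. The ideal path moves by $O_\PP(\sqrt{t_1})$ in its last $t_1$ units of time. Indeed, this holds for the forward process, and the density ratio above transfers it. Hence
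\[
|Y_{T-t_1}-y|=O_\PP(\sqrt{t_1})=o_\PP(\ell).
\]

\emph{Change of variables.} For $t\in[\delta,t_1]$, use the clock $\lambda=\int_t^{t_1}2h_s^{-1}\dd s$. The sampler becomes
\[
\mathrm dY=\big(m_A(t,Y)-Y+\tfrac12h_tY\big)\dd\lambda+\sqrt{h_t}\dd B_\lambda,\qquad \int h_t\dd\lambda\le2t_1 .
\]
It ends at $\Lambda'=\log(t_1/\delta)+O(1)=\Lambda+O(\log N)$. By Lemma~\ref{lem:stable}, it suffices to fix $r$ and work on the event that $\beta_n$ is $r$-stable.

Describe a point $x$ near $y$ by $(u,v)$, where $\Pi(x)=y_u$ and $\rho v$ lists the coordinates of $x-\Pi(x)$ in a smooth orthonormal normal frame. The first two derivatives of $x\mapsto(u,v)$ are $O(1/\rho)$. In these coordinates the field $\Pi(x)-x$ is \emph{exactly} $(0,-v)$.

Stop the process when $|u|\ge r+2$ or $|v|\ge1$. Until then, Lemmas~\ref{lem:den} and~\ref{lem:width} and \eqref{eq:typical} give, with probability tending to one,
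\[
m_A(t,Y)=\Pi(Y)+e(0,Y)+O(t/\rho)+O(1/n).
\]
Apply It\^o's formula to $(u,v)$. Collect into a process $E$ the initial value, the martingale and all drift terms that carry a factor $t$ or $h_t$. These drift terms integrate to $O(t_1/\rho^2)$, and the quadratic variation is $O(t_1/\rho^2)$. By Doob's inequality,
\[
\sup|E|=O_\PP(\sqrt{t_1}/\rho)=o_\PP(N^{-1/k}).
\]

\emph{Aligning.} By \eqref{eq:typical}, the normal coordinate satisfies
\[
\mathrm dv=\big(-v+O_\PP(N^{-1/2})\big)\dd\lambda+\mathrm dE^v .
\]
Variation of constants gives $\sup|v|\le2\sup|E|+O_\PP(N^{-1/2})=o_\PP(N^{-1/k})$.

\emph{Sliding.} The tangential coordinate satisfies
\[
\mathrm du=\rho^{-1}P_y\nabla\Pi(Y)\big(e(0,Y)+O(1/n)\big)\dd\lambda+\mathrm dE^u .
\]
Pass to the time $\theta=\lambda/\sqrt N$. Replacing $Y$ by $y_u$ and $e$ by $e^0$ turns the drift into $\beta_n(u)$. The error is at most a constant times
\[
\sqrt N\,\|e\|_{y,r+4}\,|v|+\sqrt N\,\|e-e^0\|_{y,r+4}+\frac{\sqrt N}{n\rho}=o_\PP(N^{-1/k}).
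\]
Let $\bar u$ be the trajectory of $\beta_n$. Property (ii) gives $\sup|u-\bar u|=o_\PP(N^{-1/k})$. In particular, with probability tending to one the process is never stopped.

Finally, changing $\Lambda'$ to $\Lambda$ moves $\bar u$ by $O_\PP(\log N/\sqrt N)=o_\PP(N^{-1/k})$. Multiplying the bounds for $v$ and $u$ by $\rho$ proves both theorems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The first claim is Lemma~\ref{lem:peak}. By Theorem~\ref{thm:slide} and Lemma~\ref{lem:stable},
\[
(Y-y)/\rho=\bar u(\Lambda/\sqrt N)+o_\PP(1).
\]
Suppose a sequence of fields converges in $C^1_{\mathrm{loc}}$ to an $r$-stable field. By (ii), the trajectories converge uniformly on $[0,\infty)$. By (i), their values at times $L_n\to L$ then converge, including when $L=\infty$. Now apply the extended continuous mapping theorem to Lemma~\ref{lem:clt}.
\end{proof}

\section{Analysis of the Collapse}\label{app:collapse}

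\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Keep $y=\Xn$. In each part we work on the event that $\beta_n$ is $r$-stable, whose probability is close to one for large $r$ and $n$. By Theorem~\ref{thm:slide}, we may replace $Y$ by $\Phi_\Lambda(y)$ at a cost $o_\PP(\ell)$.

(1) Let $\Phi^{(i)}$ be the flow obtained by deleting the $i$-th term from $b_n$. By Proposition~\ref{prop:kernel}(2), this changes $\beta_n$ by $O(N^{-1/2})$, uniformly in $i$. Property (ii) gives
\[
\max_i|\Phi^{(i)}_\Lambda(y)-\Phi_\Lambda(y)|\lesssim r\rho N^{-1/2}=o(\ell).
\]
So, outside an event of vanishing probability, $|Y-x_i|\le\epsilon\ell$ implies $|\Phi_\Lambda^{(i)}(y)-x_i|\le2\epsilon\ell$. The point $\Phi_\Lambda^{(i)}(y)$ is independent of $x_i$, so the latter event has probability at most $C\epsilon^k/n$. Here $C$ does not depend on $r$. Sum over $i$, and let $n\to\infty$ and then $r\to\infty$.

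(2) Along the trajectory of $y$, \eqref{eq:typical} gives $|\operatorname{div}_Mb_n|=O_\PP(N^{-1/2})$. By Liouville's formula and $\Lambda=O(\sqrt N)$, the logarithm of the Jacobian of the diffeomorphism $\Phi_\Lambda$ at $y$ is $O_\PP(1)$.

Condition on training and fix $c>0$. Consider the points at which the Jacobian is at least $c$ and whose image lies within $2\ell$ of $\cS_n$. By the change of variables formula, they have $\mu_T$-mass $\lesssim|\cS_n|\ell^k/c\to0$. Let $c\to0$.

(3) Let $\cS_n$ be the set of zeros of $b_n$ that have no other zero within distance $\rho/(2r)$. These points are $\rho/(2r)$-separated, so $|\cS_n|\lesssim r^k\rho^{-k}=r^kn/N$. By property (i), $y_{u^*}\in\cS_n$ and
\[
|\Phi_\Lambda(y)-y_{u^*}|\lesssim r\rho\,e^{-\Lambda/(r\sqrt N)}=o(\rho N^{-1/k})=o(\ell).
\]
Choosing $r$ according to $\epsilon$ proves the first claim.

For the last claim, $|Y-y|=O_\PP(\rho)$, and $y$ is independent of $\cS_n$. If $|\cS_n|=o(n/N)$, then for every fixed $r$ we have $\PP(\dist(y,\cS_n)\le r\rho)\lesssim r^k\rho^k\,o(n/N)\to0$.
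\end{proof}

\end{document}
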